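# Self-Confirming Answers in ε-Best-Answer Identification for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm looking for an $\varepsilon$-optimal answer must decide which one to verify. Jourdan and Degenne (2022) showed that the right target is the furthest answer rather than the greedy one. Their implementation samples for a cheap proxy, the instantaneous furthest answer, and they conjectured that this preserves asymptotic optimality. We disprove the conjecture, already for Gaussian bandits with three arms. The obstacle is a *self-confirming* answer, which looks furthest under its own optimal allocation. We compute the exact worst-case cost of such answers. It is a factor $2$ in multi-armed bandits, a factor $13.03\ldots$ in linear bandits with additive optimality, and unbounded with multiplicative optimality. Greedy answers lose exactly $1$, $4$ and $((3-\varepsilon)/(1-\varepsilon))^2$ in these settings. In both linear settings, we build instances on which the implemented algorithm approaches the full loss in expected sample complexity.

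## 1 Introduction

In fixed-confidence $\varepsilon$-best-answer identification ($\varepsilon$-BAI), an agent pulls arms until it can name a near-optimal answer with error probability at most $\delta$. Several answers may be correct. As $\delta\to0$, the optimal cost is that of the answer which is cheapest to verify, the *furthest answer* (Degenne & Koolen, 2019).

Jourdan and Degenne (2022) studied this choice in transductive linear bandits. They proved that verifying the *greedy* answer, the one with highest mean, can be suboptimal, and they measured losses of about 10%. Their optimality theorem for the algorithm LεBAI requires the furthest answer of the current estimate, which is expensive to compute. Their experiments use instead the *instantaneous furthest answer*, the one best supported by the samples collected so far. Their Appendix E.3.1 conjectures that this substitution is valid.

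We determine how much can be gained over greedy answers, and we show that the optimality theorem does not extend to the cheap rule. Sampling for an answer increases the evidence for it, so an early leader can keep its lead even after the parameter is known almost exactly.

| Setting | Greedy answer | Self-confirming answer |
|---|---|---|
| Multi-armed, additive | $1$ | $2$ |
| Linear, additive | $4$ | $\rho_\star=13.03\ldots$ |
| Linear, multiplicative | $\left(\frac{3-\varepsilon}{1-\varepsilon}\right)^2$ | $+\infty$ |

*Table 1. Exact suprema of the ratio between the characteristic time of an answer and the optimal one. Here $\rho_\star=r_\star^2$, where $r_\star=3.6098\ldots$ is the only root of $2r^4-8r^3+11r-3$ in $(3,\infty)$.*

**Contributions.** **(1)** We establish Table 1. Its last column is the main part. The first entry of the greedy column is known, and the upper bound $4$ adapts an argument from robust optimization. **(2)** We prove that the implemented LεBAI is not asymptotically optimal on an open set of $K$-armed bandits, for every $K\ge3$. **(3)** We show that its expected sample complexity can exceed the optimum by any factor below $\rho_\star$ in the additive setting, and by any factor in the multiplicative one.

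### 1.1 Problem Statement

**Transductive Linear Bandits.** The arms $\mathcal K$ and the answers $\mathcal Z$ are finite subsets of $\mathbb R^d$ with at least two elements. The $K$ arms span $\mathbb R^d$. Pulling $a$ returns $\langle\mu,a\rangle$ plus independent standard Gaussian noise, where $\mu\in\mathbb R^d$ is unknown. In a multi-armed bandit, $\mathcal K=\mathcal Z$ is the canonical basis.

**ε-Optimal Answers.** We describe both notions of optimality by *margins* $m_{z,x}$.

- Additive, with $\varepsilon>0$: set $y_{z,x}=z-x$ and $m_{z,x}(\nu)=\langle\nu,y_{z,x}\rangle+\varepsilon$.
- Multiplicative, with $\alpha=1-\varepsilon\in(0,1)$ and $\max_x\langle\mu,x\rangle>0$: set $y_{z,x}=z-\alpha x$ and $m_{z,x}(\nu)=\langle\nu,y_{z,x}\rangle$.

An answer $z$ is $\varepsilon$-optimal at $\nu$ if $m_{z,x}(\nu)\ge0$ for all $x\in\mathcal Z$. Its alternative $\neg z$ is the union of the half-spaces $\{m_{z,x}\le0\}$ over all $x$ with $y_{z,x}\ne0$. Our multiplicative examples all contain the answer $0$, so in them the best value is never negative and the case $x=z$ is redundant.

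**Characteristic Times.** For $N\in\mathbb R_+^K$, let $V_N=\sum_aN^aaa^\top$. Write $\|y\|_{V^{-1}}=\sup\{\langle u,y\rangle:\|u\|_V\le1\}$, which may be infinite. Define
$$
D_z(\nu,N)=\inf_{\lambda\in\neg z}\|\nu-\lambda\|_{V_N}^2=\min_{x:\,y_{z,x}\ne0}\frac{[m_{z,x}(\nu)]_+^2}{\|y_{z,x}\|^2_{V_N^{-1}}}.
$$
As a function of $N$, this is nondecreasing, homogeneous and superadditive.

Let $D_z^\star(\nu)$ be its maximum over the simplex $\triangle_K$, and call the maximizers *optimal for $z$*. Set
$$
T_z=\frac{2}{D_z^\star(\mu)},\qquad T_\varepsilon=\min_zT_z,\qquad T_g=\min_{z\text{ greedy}}T_z .
$$
A furthest answer attains $T_\varepsilon$. Every $(\varepsilon,\delta)$-PAC strategy has a stopping time satisfying $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\ln(1/\delta)\ge T_\varepsilon$ (Degenne & Koolen, 2019).

## 2 Comparing Candidate Answers

### 2.1 Greedy Answer

The first result bounds what any choice of answer can gain asymptotically.

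**Proposition 2.1.** For each admissible $\varepsilon$, the supremum of $T_g/T_\varepsilon$ is given by the greedy column of Table 1.

### 2.2 Self-Confirming Answer

The instantaneous furthest answer maximizes $D_z$ over $z$ for the current allocation. The sampling rule then improves the allocation for that $z$. We study the fixed points of this alternating maximization.

**Definition 2.2.** Let $D_z^\star(\mu)>0$.

- The answer $z$ is *self-confirming* if some $w$ optimal for $z$ satisfies $D_z(\mu,w)\ge D_x(\mu,w)$ for all $x$.
- It is a *trap* if every $w$ optimal for $z$ satisfies $D_z(\mu,w)>D_x(\mu,w)$ for all $x\ne z$.

A unique furthest answer is a trap, but there can be others.

**Theorem 2.3.** For each admissible $\varepsilon$, the supremum of $T_z/T_\varepsilon$ over instances and self-confirming answers $z$ equals:

1. $2$ for additive multi-armed bandits;
2. $\rho_\star$ for additive linear bandits;
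3. $+\infty$ for multiplicative linear bandits.

Each supremum is approached by traps in instances with a unique furthest answer. In case 1, $K\ge3$ arms suffice to exceed any ratio below $2\sqrt{K-1}/(1+\sqrt{K-1})$. Case 2 needs only five answers in $\mathbb R^3$, and case 3 only three answers in $\mathbb R^2$.

With three arms the ratio already exceeds $1.17$. In the examples for cases 1 and 3, the furthest answer is the greedy one.

## 3 From Traps to Sample Complexity

### 3.1 The Implemented Algorithm

**Structure.** We call IF-LεBAI the version of LεBAI that uses the instantaneous furthest answer. Let $N_t$ be the vector of counts and $\mu_t$ the least-squares estimate. Pull each arm once and set $W_K=\mathbf 1$. Round $t>K$ goes as follows, with fixed tie-breaking rules.

1. Choose $z_t\in\arg\max_zD_z(\mu_{t-1},N_{t-1})$. Stop and return $z_t$ if the maximum exceeds $2\beta(t-1,\delta)$.
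2. Get $w_t^{\mathcal L}\in\triangle_K$ from an online learner. Set $w_t=\frac{1}{tK}\mathbf 1+(1-\frac1t)w_t^{\mathcal L}$ and $W_t=W_{t-1}+w_t$.
3. Compute a closest alternative $\lambda_t\in\arg\min_{\lambda\in\neg z_t}\|\mu_{t-1}-\lambda\|_{V_{w_t}}$.
4. Give the learner the gains $(1-\frac1t)U_t$, where $U_t^a=\big(|\langle\mu_{t-1}-\lambda_t,a\rangle|+\sqrt{c_{t-1}^a}\big)^2$.
5. Pull an arm minimizing $N_{t-1}^a-W_t^a$.

**Requirements.** We use only three properties of the components. All hold for the choices of Jourdan and Degenne.

- The bonuses satisfy $0\le c_t^a\le\ell(t)/N_t^a$, where $\ell(t)=O(\ln t)$ is nondecreasing and depends on the instance only through $K$.
- The threshold is $\beta(t,\delta)=b_1(t)+b_2(\delta)$, with $0\le b_1(t)=o(t)$ and $b_2(\delta)\sim\ln(1/\delta)$.
- Whenever its first $n$ gain vectors lie in $[0,\sigma]^K$, the learner has regret at most $C_0\sigma\sqrt{n\ln K}$ on them.

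AdaHedge has regret at most $\sigma(\sqrt{n\ln K}+\frac43\ln K+2)$ (de Rooij et al., 2014). Together with the trivial bound $\sigma n$, this gives $C_0=6$.

The sampling rule does not depend on $\delta$, so we let it run forever and define every $\tau_\delta$ on the same trajectory. Let $\mathrm{Lock}_z$ be the event that $z_t=z$ for all large $t$.

**Lemma 3.1.** Almost surely, $\liminf_{\delta\to0}\tau_\delta/\ln(1/\delta)\ge T_\varepsilon$. If $D_z^\star(\mu)>0$, then almost surely on $\mathrm{Lock}_z$ the answer $z$ is self-confirming and $\tau_\delta/\ln(1/\delta)\to T_z$.

### 3.2 Lower Bound

**Theorem 3.2.** In the additive setting, suppose that the answers are affinely independent. Then $\mathbb P_\mu(\mathrm{Lock}_z)>0$ for every trap $z$.

This covers all multi-armed bandits. If we may modify the arms, the probability can be made close to one.

**Theorem 3.3.** In either setting, let $z$ be a trap in an instance with no two collinear arms, and let $p<1$. There is another finite arm set, with the same $\mu$ and $\mathcal Z$, such that:

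- all the times $T_x$ are multiplied by a common factor;
- with probability at least $p$, IF-LεBAI selects $z$ in every round.

**Corollary 3.4.** Let $R=\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/(T_\varepsilon\ln(1/\delta))$ for IF-LεBAI. The following hold on instances with a unique furthest answer.

1. For every $K\ge3$, we have $R>1$ on a nonempty open set of $K$-armed bandits.
2. For every $\rho<\rho_\star$, some additive instance with $d=3$ and five answers has $R\ge\rho$.
3. For every $\rho<\infty$, some multiplicative instance with $d=2$ and three answers has $R\ge\rho$.

*Proof.* Lemma 3.1 and Fatou's lemma give $R\ge1+\mathbb P_\mu(\mathrm{Lock}_z)(T_z/T_\varepsilon-1)$ for every trap $z$. Apply Theorems 2.3, 3.2 and 3.3. Being a trap is an open condition on $\mu$ by Lemma C.2. ∎

Jourdan and Degenne analyze bounded parameter sets. On the runs of Theorem 3.3, all estimates and closest alternatives stay in a fixed ball. Items 2 and 3 therefore also hold when the parameter set is a sufficiently large ball.

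**Technical Difficulties.** A regret bound shows that a trap is stable, but not that it is ever entered. For Theorem 3.2, we deform $\mu$ until $z$ is the only correct answer, keeping it a trap throughout. We then show that positivity of $\mathbb P(\mathrm{Lock}_z)$ is locally constant along the path. For Theorem 3.3, we add many short arms. They are useless asymptotically, but pulling each of them once places the design inside the trap.

### 3.3 Upper Bound

Consider also a *doubling* version of IF-LεBAI. It updates the answer used for sampling only after rounds $2^iK$, and restarts the learner when that answer changes. Its stopping rule is unchanged.

**Theorem 3.5.** In the additive setting, let $\overline R=\limsup_{\delta\to0}\tau_\delta/(T_\varepsilon\ln(1/\delta))$. Almost surely:

1. IF-LεBAI has $\overline R\le\rho_\star$ on $\bigcup_z\mathrm{Lock}_z$, and $\overline R\le100$ in all cases;
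2. the doubling version has $\overline R\le\rho_\star$.

For multi-armed bandits, $\rho_\star$ can be replaced by $2$.

The two versions coincide on the runs of Theorem 3.3. Hence $\rho_\star$ is the best possible almost-sure guarantee for the doubling version.

## 4 Related Work

**Multiple Correct Answers.** Degenne and Koolen (2019) showed that Track-and-Stop can fail by oscillating between tied furthest answers, and repaired it with Sticky Track-and-Stop. Poiani et al. (2025) gave finite-confidence bounds for that algorithm. The failure studied here occurs with a unique furthest answer and a consistent estimator. Our Lemma C.3 is the standard game argument of Degenne et al. (2019), with the dependence on the scale made explicit.

**Following the Largest Likelihood Ratio.** The closest precedent is APGAI, an algorithm for good arm identification that pulls the arm with most evidence of exceeding a threshold. Jourdan et al. (2026) note that it is not asymptotically optimal when good arms exist. In that problem, sampling for one answer gives no information on the others, whereas verifying an $\varepsilon$-optimal answer requires comparing it with all of them. Wang and You (2026) also nominate answers by the current likelihood ratio. Theorem 2.3 concerns the fixed points of such a nomination, but we do not analyze their dynamics.

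**Robust Optimization and Reinforcement.** The solution for the central scenario is a 2-approximation for min–max regret (Kasperski & Zieliński, 2006; Conde, 2012). The bound $4$ in Proposition 2.1 is that argument applied to confidence ellipsoids. Convergence to a stable state with positive probability is a classical theme for reinforced processes (Pemantle, 2007). We borrow the term "self-confirming" from Fudenberg and Levine (1993).

## 5 Conclusion

The instantaneous furthest answer is the best choice in the likelihood-ratio stopping rule, since it maximizes the statistic. As a sampling target it can be self-confirming, and in each setting of Table 1 the worst such answer costs more than the worst greedy one.

Two questions remain open. We have not shown that IF-LεBAI almost surely settles on an answer. That would replace $100$ by $\rho_\star$ in Theorem 3.5. Also, Theorem 3.2 does not quantify the probability of a trap, so the worst expected loss in multi-armed bandits is unknown.

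## A Outline

Appendix B proves the results of Section 2. Appendix C gathers technical arguments and proves Lemma 3.1. Appendices D, E and F prove Theorems 3.2, 3.3 and 3.5.

## B Proofs Related to the Characteristic Times

Say that $N$ *certifies* $z$ if $D_z(\mu,N)\ge1$. Writing $\|\cdot\|_*=\|\cdot\|_{V_N^{-1}}$, this means that $\|y_{z,x}\|_*\le m_{z,x}(\mu)$ for all $x$. The least mass $\|N\|_1$ of a certifying allocation is $T_z/2$. In the additive setting we take $\varepsilon=1$, since scaling $\mu$ and $\varepsilon$ together multiplies every $D_z$ by the same factor.

Several examples use the arm $e_1$ together with multiples of $e_2,\ldots,e_d$ whose lengths tend to infinity. If all margins of $z$ are positive, then
$$
T_z\longrightarrow 2\max_x\frac{\langle e_1,y_{z,x}\rangle^2}{m_{z,x}(\mu)^2}.\tag{1}
$$
The lower bound follows by ignoring the other coordinates. For the upper bound, their variances can be sent to zero with vanishing mass.

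### B.1 Proof of Proposition 2.1

Let $z^\star$ be greedy, and let $N$ certify an answer $f$.

**Multi-Armed Bandits.** Exchanging the weights of $f$ and $z^\star$ gives an allocation that certifies $z^\star$.

**Additive Optimality.** Let $\Delta_x=\langle\mu,z^\star-x\rangle$. The triangle inequality through $f$ gives
$$\|z^\star-x\|_*\le(1-\Delta_f)+(1+\Delta_x-\Delta_f)\le2m_{z^\star,x}(\mu).$$
By homogeneity, for all $f$ and $N$,
$$
D_f(\mu,N)\le4D_{z^\star}(\mu,N).\tag{2}
$$
For tightness, take $\mu=e_2$ and $\mathcal Z=\{(0,0),(-1,0),(1,\gamma)\}$. Apply (1) and let $\gamma\downarrow0$. The time of $(0,0)$ tends to $2$, and that of the greedy answer tends to $8$.

**Multiplicative Optimality.** Write $v_x=\langle\mu,x\rangle$ and $v^\star=v_{z^\star}$. The constraint $x=f$ gives $\|f\|_*\le v_f$. We have the identity
$$
z^\star-\alpha x=(f-\alpha x)-\tfrac1\alpha(f-\alpha z^\star)+\tfrac{1-\alpha}\alpha f .
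$$
Using $v_f\le v^\star$ and $(1-\alpha)v^\star\le v^\star-\alpha v_x$, it yields
$$
\|z^\star-\alpha x\|_*\le\tfrac2\alpha v_f-v^\star-\alpha v_x\le\big(1+\tfrac2\alpha\big)(v^\star-\alpha v_x).
$$
This is the upper bound, since $1+2/\alpha=(3-\varepsilon)/(1-\varepsilon)$.

For tightness, take $\mu=e_2$ and $\mathcal Z=\{0,(1,1),(2/\alpha-1,1+\gamma)\}$. Apply (1) and let $\gamma\downarrow0$. The time of $(1,1)$ tends to $2$. The comparison of the greedy answer with $(1,1)$ contributes $2(2/\alpha-1-\alpha)^2/(1-\alpha)^2=2(1+2/\alpha)^2$. ∎

### B.2 Blockers

Consider the additive setting, and suppose that $D_z(\mu,N)=1\ge D_x(\mu,N)$ for all $x$. Put $g_x=m_{z,x}(\mu)$, so that $g_z=1$ and $m_{x,y}(\mu)=1+g_y-g_x$.

We have $\|x-z\|_*\le g_x$ for all $x$. Moreover, every $x$ has a *blocker*, that is, an answer $y\ne x$ with
$$
\|x-y\|_*\ge1+g_y-g_x .
$$
Since $\|x-y\|_*\le g_x+g_y$, it follows that
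$$
g_x\ge\tfrac12\quad\text{for all }x.\tag{3}
$$
In particular, $\Delta_z\le1/2$.

### B.3 Proof of Theorem 2.3, Case 1

**Upper Bound.** Let $z$ be self-confirming, with its allocation $N$ scaled as in B.2. Write $n=\|N\|_1$ and $s_a=1/N^a$. Optimality forces $s_z+s_x=g_x^2$ for every $x\ne z$. The first-order condition in $s_z$ is $(N^z)^2=\sum_{x\ne z}(N^x)^2$, which implies $N^z\le n/2$.

Let $b$ be a best arm, $g=g_b$ and $\Delta=1-g$. By Proposition 2.1 we may assume $\Delta>0$. A blocker $x$ of $b$ differs from $z$, because $\|b-z\|_*=g<2-g$. Hence $g^2+g_x^2-2s_z\ge(g_x+\Delta)^2$. Since $g_x\ge g$, this gives $2s_z\le2g^2-1$, and so
$$
g^2\ge\tfrac12+\tfrac2n.\tag{4}
$$

Let $M$ certify $b$ with mass $T_\varepsilon/2$. Define $\widetilde M$ by
$$
g^2\widetilde M^z=\max(M^b,2),\qquad g^2\widetilde M^b=2,\qquad g^2\widetilde M^x=M^x\quad(x\ne z,b).
$$
This allocation certifies $z$. The constraint against $b$ is immediate, and the others follow from $g(g_x+\Delta)\le g_x$.

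By (4), $\Delta\le1-1/\sqrt2$, so $M^b+M^z\ge4/(1+\Delta)^2\ge2$. Therefore
$$
\tfrac n2+2\le g^2n\le g^2\|\widetilde M\|_1\le\|M\|_1+2,
$$
which is $T_z\le2T_\varepsilon$.

**Lower Bound.** Take $\mu=(0,\ldots,0,g-1)$ with $0<g<1$, $z=e_K$ and $k=\sqrt{K-1}$. The unique cheapest allocation certifying $z$ has $s_z=g^2/(1+k)$, $s_x=g^2k/(1+k)$ and mass $(1+k)^2/g^2$.

If $2g^2k/(1+k)>1$, any two best arms block each other strictly, so $z$ is a trap. A best arm has all margins at least $1$, so it can be certified with mass $(1+k)^2$. Thus $T_z/T_\varepsilon\ge1/g^2$, which can approach $2k/(1+k)$. By Lemmas C.1 and C.2, we can perturb $\mu$ to make the best arm unique. It is then the unique furthest answer, since the exchange in B.1 leaves slack in every constraint. ∎

### B.4 Proof of Theorem 2.3, Case 2: Upper Bound

Let $z$ be self-confirming, with $N$ scaled as in B.2. Let $f$ be furthest and $r^2=T_z/T_\varepsilon$. We may assume $r>3$. Let $N'$ have the same mass as $N$ and be proportional to an allocation optimal for $f$. Then $D_f(\mu,N')=r^2$.

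**Step 1. A direction that is hard under both allocations.** For $\theta\in(0,1/2)$, optimality of $N$ gives $D_z(\mu,(1-\theta)N+\theta N')\le1$. All differences of answers lie in $\operatorname{Im}V_N$. The infimum defining this value is therefore attained at some $\mu+u_\theta$ with $u_\theta\in\operatorname{Im}(V_N+V_{N'})$.

Since $\|u_\theta\|_{V_N}\ge1$, we get $\|u_\theta\|_{V_{N'}}\le1$ and $\|u_\theta\|_{V_N}^2\le1/(1-\theta)$. The $u_\theta$ are thus bounded. A limit point $u$ as $\theta\to0$ satisfies
$$
\mu+u\in\neg z,\qquad\|u\|_{V_N}=1,\qquad\|u\|_{V_{N'}}\le1 .
$$

Translate the answers so that $z=0$, and work in the Euclidean space $(\operatorname{Im}V_N,\|\cdot\|_*)$. The vector $e=V_Nu$ has norm one, and $p_y:=\langle u,y\rangle=\langle e,y\rangle_*$. As $\mu+u\in\neg z$, some answer $x$ has $p_x\ge g_x\ge\|x\|_*$. Hence $x=g_xe$.

**Step 2. Constraints from the furthest answer.** Put $h=1-g_f$ and $c=rp_f-h$. For every answer $y$,
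$$r|p_y-p_f|\le r\|y-f\|_{V_{N'}^{-1}}\le g_y+h.$$
Equivalently,
$$
c-g_y\le rp_y\le c+2h+g_y.\tag{5}
$$
Taking $y=z$ gives $c\le1$. Taking $y=x$ gives
$$
(r-1)g_x\le c+2h.\tag{6}
$$
By (3), $h\le1/2$ and $g_x\ge1/2$. Thus $c>0$ and $g_x<1$.

**Step 3. The answer $x$ has a blocker.** If $y$ blocks $x$, then $g_x^2+g_y^2-2g_xp_y\ge(1+g_y-g_x)^2$. This rearranges to $g_x(1+g_y-p_y)\ge g_y+1/2$. By (5),
$$
g_x\ge\frac{g_y+1/2}{(1+1/r)g_y+1-c/r}\ge\frac{2r}{3r+1-2c}.\tag{7}
$$
For the last step, the middle expression increases with $g_y$ because $r>1+2c$, and $g_y\ge1/2$.

**Step 4. The answer $f$ has a blocker.** We claim that
$$
1-2h\ge\frac{c^2}{r^2-1}.\tag{8}
$$
Suppose not, and put $t=c/(r^2-1)$. Then $1-2h<tc\le t<1/8$, so $h>t$. From $\|f\|_*\le1-h$ and $rp_f=c+h$, we obtain
$$
\|tre-f\|_*^2\le t^2r^2-2t(c+h)+(1-h)^2=(h-t)^2+1-2h-tc<(h-t)^2 .
$$
For every answer $y$, (5) now gives
$$
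-\langle f,y\rangle_*=\langle tre-f,y\rangle_*-trp_y\le(h-t)g_y+t(g_y-c)=hg_y-tc .
$$
Therefore $\|f-y\|_*^2\le(g_y+h)^2+1-2h-2tc<(g_y+h)^2$. So $f$ has no blocker, a contradiction.

**Step 5. Conclusion.** Combining (6), (7) and (8),
$$
2r(r-1)\le(3r+1-2c)\Big(1+c-\frac{c^2}{r^2-1}\Big).
$$
On $[0,1]$, the derivative of the right side in $c$ is at least $-4+8\cdot\frac34>0$. We may thus set $c=1$, and the inequality becomes
$$P(r):=2r^4-8r^3+11r-3\le0.$$
Since $P(3)<0$ and $P$ increases on $[3,\infty)$, we conclude that $r\le r_\star$. ∎

### B.5 Proof of Theorem 2.3, Case 2: Lower Bound

Fix $r\in(3,r_\star)$. For a small $\gamma>0$ and a large $L$, put $h=\frac12-\frac1{2(r^2-1)}-\gamma$. Define five labelled points $(p,q)$ of the Euclidean plane.

| Point | Label $g$ | $p$ | $q$ |
|---|---|---|---|
| $z$ | $1$ | $0$ | $0$ |
| $x$ | $(1+2h)/(r-1)$ | $g_x$ | $0$ |
| $y$ | $1/2+\gamma$ | $g_y/r$ | $\sqrt{g_y^2-p_y^2}$ |
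| $f$ | $1-h$ | $(1+h)/r$ | $\sqrt{g_f^2-p_f^2}$ |
| $v$ | $L$ | $(1-L)/r$ | $-\sqrt{g_v^2-p_v^2}$ |

All labels are at least $1/2$, and $g_x<1$.

**Step 1. Every point except $z$ is strictly blocked.** The point $v$ is blocked by $z$, since $2-L<0$.

At $\gamma=0$, we have $\|x-y\|_2^2-(1+g_y-g_x)^2=g_x(3-1/r)-2$. This is positive exactly when $P(r)<0$. Hence $y$ strictly blocks $x$ for small $\gamma$, which we now fix.

Let $\theta=\sqrt{1-r^{-2}}$ and $e=(1/r,\theta)$. As $L\to\infty$, $v/L\to-e$, so $\|o-v\|_2-L\to\langle o,e\rangle$ for each fixed point $o$. For large $L$, it follows that $v$ strictly blocks $o$ whenever $\langle o,e\rangle>1-g_o$. This holds for $y$, as $\langle y,e\rangle=g_y>1/2$. It holds for $f$ because
$$
q_f^2\theta^2-(h-p_f/r)^2=\frac{(1-2h)(r^2-1)-1}{r^2}>0 .
$$
Fix such an $L$.

**Step 2. The answer $z$ is a trap.** Take the five answers $(p_o,q_o,1-g_o)\in\mathbb R^3$ and $\mu=e_3$, so that $m_{z,o}(\mu)=g_o$. Take the arms $e_1$, $e_2/\sqrt\zeta$ and $e_3/\zeta^2$, with $\zeta\to0$.

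An allocation with $V_N^{-1}=\operatorname{diag}(s_1,s_2,s_3)$ has mass $1/s_1+\zeta/s_2+\zeta^4/s_3$. It certifies $z$ if and only if
$$
p_o^2s_1+q_o^2s_2+(1-g_o)^2s_3\le g_o^2\qquad\text{for all }o\ne z .
$$
The choice $s=(1-\zeta^2,1-\zeta^2,\zeta^2)$ is feasible and has mass $1+\zeta+O(\zeta^2)$.

For any feasible $s$, the constraint of $x$ gives $s_1\le1$ and $s_3=O(1-s_1)$. The constraint of $y$ gives $s_2-1\le1-s_1$. Since $1/s_i\ge2-s_i$, the mass is at least
$$
1+\zeta+(1-s_1)+\zeta(1-s_2).
$$
Every minimizer therefore has $1-s_1=O(\zeta^2)$, $s_3=O(\zeta^2)$ and $|1-s_2|=O(\zeta)$. The distances between answers converge to the planar ones. By Step 1, $z$ is a trap for small $\zeta$. Also, $T_z\to2$.

**Step 3. The answer $f$ is furthest.** Each row of the table satisfies $1-g_o\le rp_o\le1+2h+g_o$. This says that $r|p_o-p_f|\le m_{f,o}(\mu)$, with equality for $o=z$. By (1), $T_f\to2/r^2$.

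The limits for $x$ and $y$ are strictly larger, because
$$\frac{p_x}{m_{x,z}(\mu)}\ge\frac13>\frac1r\qquad\text{and}\qquad r(p_x-p_y)-m_{y,x}(\mu)=2h>0.$$
Finally, $T_v=\infty$. Thus $f$ is the unique furthest answer, and $T_z/T_\varepsilon\to r^2$. Let $r\uparrow r_\star$. ∎

### B.6 Proof of Theorem 2.3, Case 3

Take the arms $e_1,e_2$ and the answers $0$, $f=(1,\alpha)$ and $z=(\alpha,1)$. Let $\mu=(1,\theta)$ with $0<\theta<1/2$. For $N=(n_1,n_2)$, we have $D_0=0$ and
$$
D_f=\min\Big\{n_1,\frac{(1+\alpha\theta)^2}{1/n_1+\alpha^2/n_2}\Big\},\qquad
D_z=\min\Big\{\theta^2n_2,\frac{(\alpha+\theta)^2}{\alpha^2/n_1+1/n_2}\Big\}.
$$
At a cheapest allocation certifying $z$, the second term of $D_z$ equals $1$, since otherwise $n_1$ could be decreased. Also $1/n_2\le\theta^2$. Hence $\alpha^2/n_1\ge\alpha^2+2\alpha\theta$, so $D_f\le n_1<1$ and $z$ is a trap.

We have $D_z^\star\le\theta^2$, while the uniform allocation gives $D_f^\star\ge1/4$. Therefore $T_z/T_\varepsilon\ge1/(4\theta^2)$, which is unbounded as $\theta\to0$. ∎

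## C Technical Arguments

We use two results from the literature.

- **Tracking** (Degenne et al., 2020, Theorem 6). Step 5 of the algorithm ensures that $-\ln K\le N_t^a-W_t^a\le1$.
- **Weighted least squares** (Ben-Tal & Teboulle, 1990). If $A$ has full column rank and the weights are positive, the weighted least-squares solution of $A\theta=b$ lies in the convex hull of the solutions of its nonsingular square subsystems.

Let $\bar X_t^a$ denote the empirical mean of arm $a$.

**Lemma C.1.** There is a constant $B$, depending only on $\mathcal K$, $\mathcal Z$ and $\varepsilon$, such that:

1. $\|\mu_t-\nu\|_2\le B\max_a|\bar X_t^a-\langle\nu,a\rangle|$ for all $\nu$ and $t\ge K$.
2. If $N$ has positive entries, every closest alternative $\lambda$ to $\nu$ satisfies $\|\nu-\lambda\|_2\le B(1+\|\nu\|_2)$.

Moreover, for each bounded set of parameters there is a constant $C$ with
$$
|D_z(\nu,N)-D_z(\nu',N')|\le C\big(\|N-N'\|_1+\|N\|_1\|\nu-\nu'\|_2\big).\tag{9}
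$$

*Proof.* For item 1, apply the least-squares result to the system $\langle\theta,a\rangle=\bar X_t^a-\langle\nu,a\rangle$.

For item 2, either $\lambda=\nu$, or $\nu-\lambda=m_{z,x}(\nu)u$ for some $x$, where $u$ minimizes $\|u\|_{V_N}$ on the hyperplane $\langle u,y_{z,x}\rangle=1$. Parametrizing the hyperplane gives a weighted least-squares problem of full column rank. So $u$ is bounded uniformly in $N$.

For positive $N$ and $N'$, item 2 restricts both infima to a fixed compact set, which gives (9). The bound extends to all allocations because $D_z(\nu,N)=\inf_{\theta>0}D_z(\nu,N+\theta\mathbf1)$. ∎

**Lemma C.2.** Let $z$ be a trap at $\nu$. There is $\eta\in(0,1)$ such that $z$ is the unique maximizer of $x\mapsto D_x(\nu',N)$ whenever $N\ne0$,
$$
\|\nu'-\nu\|_2\le\eta\quad\text{and}\quad D_z(\nu,N)\ge(1-\eta)\|N\|_1D_z^\star(\nu).
$$
Moreover, $z$ is a trap in a neighborhood of $\nu$.

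*Proof.* Otherwise, normalize a sequence of counterexamples with $\eta\to0$ and take a limit in $\triangle_K$. By (9), the limit is optimal for $z$ at $\nu$ and contradicts Definition 2.2. For $\nu'$ close to $\nu$, allocations optimal for $z$ at $\nu'$ satisfy the displayed conditions, which proves the last claim. ∎

**Lemma C.3.** Let $t=K+n$, and suppose that the learner runs without restart on the rounds $t_0<s\le t$, having started at $t_0+1>K$. Suppose that $|\langle\mu_{s-1}-\lambda_s,a\rangle|\le G$ on these rounds, for all $a$. Then, for any sequence of answers and every $w\in\triangle_K$,
$$
\sum_{s=t_0+1}^tD_{z_s}(\mu_{s-1},w_s)\ge\sum_{s=t_0+1}^tD_{z_s}(\mu_{s-1},w)-C_1G^2\sqrt{n\ln K}-(1+G)E_K(n).
$$
Here $C_1=2C_0+3$, and $E_K(n)=o(n)$ depends on the instance only through $K$.

*Proof.* Write $u_s=\mu_{s-1}-\lambda_s$ and $\ell=\ell(t)$. We have
$$
0\le U_s^a-\langle u_s,a\rangle^2\le\frac{2G\sqrt\ell+\ell}{\sqrt{N_{s-1}^a}},\qquad U_s^a\le2G^2+2\ell .
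$$
Tracking gives $W_s^a\le(2+\ln K)N_{s-1}^a$. Also $\sum_sw_s^a/\sqrt{W_s^a}\le2\sqrt{W_t^a-1}$ and $\sum_a(W_t^a-1)=n$. Hence
$$
\sum_s\|u_s\|_{V_{w_s}}^2\ge\sum_s\langle w_s,U_s\rangle-2(2G\sqrt\ell+\ell)\sqrt{(2+\ln K)Kn}.
$$
The regret bound gives
$$
\sum_s\langle w_s,U_s\rangle\ge\sum_s\big(1-\tfrac1s\big)\|u_s\|_{V_w}^2-2C_0(G^2+\ell)\sqrt{n\ln K}.
$$
To conclude, use $\sum_s1/s\le3\sqrt{n\ln K}$, together with $\|u_s\|_{V_{w_s}}^2=D_{z_s}(\mu_{s-1},w_s)$ and $G^2\ge\|u_s\|_{V_w}^2\ge D_{z_s}(\mu_{s-1},w)$. ∎

**Proof of Lemma 3.1.** By forced exploration and tracking, $\min_aN_t^a$ exceeds a deterministic sequence tending to infinity. Almost surely, all empirical means therefore converge and $\mu_t\to\mu$. Lemmas C.1 and C.3 then give, for every $w$,
$$
\sum_{K<s\le t}D_{z_s}(\mu,w_s)\ge\sum_{K<s\le t}D_{z_s}(\mu,w)-o(t).\tag{10}
$$

Let $\Gamma_t=\max_xD_x(\mu,N_t)$. By (9), the stopping statistic equals $\Gamma_t+o(t)$. The form of the threshold yields
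$$
\frac2{\limsup_t\Gamma_t/t}\le\liminf_{\delta\to0}\frac{\tau_\delta}{\ln(1/\delta)}\le\limsup_{\delta\to0}\frac{\tau_\delta}{\ln(1/\delta)}\le\frac2{\liminf_t\Gamma_t/t}.\tag{11}
$$
The first claim follows from $\Gamma_t\le2t/T_\varepsilon$.

On $\mathrm{Lock}_z$, we have $\Gamma_t=D_z(\mu,N_t)+o(t)$. Tracking, superadditivity and (10) give $D_z(\mu,N_t)/t\to D_z^\star(\mu)$. Any limit point of $N_t/t$ shows that $z$ is self-confirming, and (11) gives the limit $T_z$. ∎

## D Proof of Theorem 3.2

**Lemma D.1.** If $z$ is a trap at $\nu$, then $\nu$ has a neighborhood on which $\mu\mapsto\mathbb P_\mu(\mathrm{Lock}_z)$ is either everywhere positive or everywhere zero.

*Proof.* Write $D^\star=D_z^\star(\nu)$. Take $\eta$ from Lemma C.2, and $C$ from (9) on the unit ball around $\nu$. Put $\xi_0=\min\{\eta,\eta D^\star/(4C)\}$.

**Step 1. Stability.** For all $n_0\ge K$ and $H$, there is $n_1$ with the following property. If a trajectory satisfies

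- $\|\mu_s\|_2\le H$ for all $s\ge K$,
- $\|\mu_s-\nu\|_2\le\xi_0$ for all $s\ge n_0$,
- $z_s=z$ for $n_0<s\le n_1$,

then $z_s=z$ for all $s>n_0$.

Indeed, suppose that $z_s=z$ for $n_0<s\le t$. Apply Lemma C.3 with $w$ optimal for $z$ at $\nu$, bounding $G$ in terms of $H$ by Lemma C.1. With tracking, superadditivity and (9), we get
$$
D_z(\nu,N_t)\ge t(D^\star-2C\xi_0)-o(t)\ge(1-\eta/2)tD^\star-o(t).
$$
The term $o(t)$ depends on the trajectory only through $n_0$ and $H$. For $t$ beyond some $n_1$, Lemma C.2 thus gives $z_{t+1}=z$. The claim follows by induction.

**Step 2. Change of parameter.** Put $\xi=\xi_0/(3B)$ and $d_s=\max_a|\bar X_s^a-\langle\nu,a\rangle|$. Let $\mu$ and $\mu'$ have all their arm means within $\xi$ of those of $\nu$, and suppose that $\mathbb P_\mu(\mathrm{Lock}_z)>0$.

By the strong law, there are $n_0$ and $H\ge\|\nu\|_2+1$ such that the following event has positive $\mathbb P_\mu$-probability:
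$$
\|\mu_s\|_2\le H\ \ (s\ge K),\qquad d_s\le2\xi\ \text{ and }\ z_{s+1}=z\ \ (s\ge n_0).
$$
Let $A_n$ be the event that these conditions hold for $s\le n$. The laws of the first $n$ observations under $\mu$ and $\mu'$ are equivalent, so $\mathbb P_{\mu'}(A_n)>0$ for every $n$.

Under $\mu'$, let $S_k^a$ be the total noise in the first $k$ pulls of $a$ after round $n$. The variable $\sup_k(|S_k^a|-\xi k)$ is almost surely finite, and its conditional law depends neither on $n$ nor on the past. We can therefore choose $n\ge n_1$ so large that, given the first $n$ observations,
$$
|S_k^a|\le\xi(N_n^a+k)\quad\text{for all }a\text{ and }k
$$
with probability at least $1/2$.

On the intersection of this event with $A_n$, every later empirical mean differs from $\langle\nu,a\rangle$ by at most
$$
\frac{2\xi N_n^a+\xi k+\xi(N_n^a+k)}{N_n^a+k}\le3\xi .
$$
By Lemma C.1, the hypotheses of Step 1 hold. Hence $\mathbb P_{\mu'}(\mathrm{Lock}_z)>0$. ∎

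We now prove the theorem. By affine independence, there is a vector $\psi$ with $\langle\psi,z-x\rangle=1$ for all $x\ne z$. For $s\ge1$, put $\mu^s=s\mu+(s-1)\varepsilon\psi$. For $x,y\ne z$,
$$
\begin{aligned}
m_{z,x}(\mu^s)&=s\,m_{z,x}(\mu),\\
m_{x,y}(\mu^s)&=s\,m_{x,y}(\mu)-(s-1)\varepsilon,\\
m_{x,z}(\mu^s)&=s\,m_{x,z}(\mu)-2(s-1)\varepsilon=2\varepsilon-s\,m_{z,x}(\mu).
\end{aligned}
$$
Thus $D_z(\mu^s,\cdot)=s^2D_z(\mu,\cdot)$ and $D_x(\mu^s,\cdot)\le s^2D_x(\mu,\cdot)$. So $z$ is a trap along the whole path.

For large $s$, all margins $m_{x,z}(\mu^s)$ with $x\ne z$ are negative. Consistency of the estimator then gives $\mathbb P_{\mu^s}(\mathrm{Lock}_z)=1$. By Lemma D.1 and the connectedness of $[1,\infty)$, the probability is positive at $s=1$. ∎

## E Proof of Theorem 3.3

Let $w_\star$ be optimal for $z$, and write $D^\star=D_z^\star(\mu)$. Take $\eta$ from Lemma C.2, and $C$ from (9) on the unit ball around $\mu$. Both refer to the original instance. Put $\xi=\min\{\eta,\eta D^\star/(8C)\}$.

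**Step 1. The new arms.** Let $m>4$ be an integer and $S\ge1$. Keep a *long* arm $Sa$ for each $a\in\mathcal K$. For each $a$ with $w_\star^a>0$, add $m$ *short* arms $S\kappa_{a,j}a$, where $\kappa_{a,j}>0$ and
$$
\kappa_{a,j}^2=\frac{2j\sqrt m\,w_\star^a}{m(m+1)}\le\frac2{\sqrt m},\qquad\text{so that}\quad\sum_{j=1}^m\kappa_{a,j}^2=\sqrt m\,w_\star^a .
$$
This gives $K'\le K(m+1)$ distinct arms.

For an allocation $N$ on them, define an allocation on the original arms by
$$(\pi N)^a=N^{Sa}+\sum_j\kappa_{a,j}^2N^{S\kappa_{a,j}a}.$$
The new value of $D_x(\nu,N)$ is $S^2D_x(\nu,\pi N)$. The map $\pi$ does not increase mass, and the long arms realize every original allocation. Hence every characteristic time is divided by $S^2$.

**Step 2. Accurate estimates.** Let $\Omega$ be the event that $\|\mu_t-\mu\|_2\le\xi$ for all $t\ge K'$. By Lemma C.1, these errors are at most $B_m/S$ times the supremum of the absolute running noise averages of the arms, where $B_m$ does not depend on $S$. That supremum is almost surely finite, and its law does not depend on $S$. For fixed $m$, it follows that $\mathbb P_\mu(\Omega)\to1$ as $S\to\infty$.

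**Step 3. Induction.** Work on $\Omega$. Let $t=K'+n$ with $n\ge0$, and suppose that $z_s=z$ for $K'<s\le t$.

Each $\lambda_s$ is a closest alternative in the original instance for the positive allocation $\pi w_s$. By Lemma C.1, we may take $G=C'S$ in Lemma C.3, with $C'$ independent of $m$ and $S$. Use the comparator that places $w_\star$ on the long arms, divide by $S^2$, and apply (9):
$$
\sum_{s=K'+1}^tD_z(\mu,\pi w_s)\ge n(D^\star-2C\xi)-C_1C'^2\sqrt{n\ln K'}-\frac{1+C'S}{S^2}E_{K'}(n).
$$
The initial pulls give $\pi W_t\ge\sqrt m\,w_\star+\sum_s\pi w_s$ coordinatewise. Tracking controls the long arms. On the short arms, $N$ and $W$ have each increased by at most $n$ in total since round $K'$. Thus
$$
\|\pi N_t-\pi W_t\|_1\le K\ln K'+\frac{4n}{\sqrt m},\qquad\|\pi N_t\|_1\le K+\sqrt m+n .
$$

We have $\sqrt n\le m^{-1/4}(\sqrt m+n)$, and $E_{K'}(n)/(\sqrt m+n)$ is bounded in $n$ for fixed $m$. Superadditivity and (9) therefore yield, uniformly in $n\ge0$,
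$$
\frac{D_z(\mu,\pi N_t)}{\sqrt m+n}\ge\Big(1-\frac\eta4\Big)D^\star-O\Big(\frac{\sqrt{\ln m}}{m^{1/4}}\Big)-\frac{C_m}S ,
$$
where $C_m$ does not depend on $S$.

Choose $m$ large, and then $S$ large. We obtain $\mathbb P_\mu(\Omega)\ge p$ and $D_z(\mu,\pi N_t)\ge(1-\eta)\|\pi N_t\|_1D^\star$. Lemma C.2 gives $z_{t+1}=z$. The case $n=0$ starts the induction. ∎

## F Proof of Theorem 3.5

We work on the almost sure event $\mu_t\to\mu$, on which (11) holds for both versions. By (3), applied at the current estimate, every selected answer has estimated gap at most $\varepsilon/2$ when it is selected. Since $\mathcal Z$ is finite, eventually $\Delta_{z_t}\le\varepsilon/2$, and so $D_{z_t}^\star(\mu)>0$.

**IF-LεBAI.** The bound on $\bigcup_z\mathrm{Lock}_z$ follows from Lemma 3.1 and Theorem 2.3.

For the general bound, let $N$ certify a furthest answer $f$. If $\Delta_z\le\varepsilon/2$, the triangle inequality through $f$ gives
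$$
\|z-x\|_*\le2\varepsilon+\Delta_z+\Delta_x\le5(\varepsilon+\Delta_x-\Delta_z).
$$
Hence $D_z(\mu,w)\ge D_f^\star(\mu)/25$ for $w$ optimal for $f$. By (2) and (10),
$$
4D_{z^\star}(\mu,W_t)\ge\sum_{K<s\le t}D_{z_s}(\mu,w_s)\ge\frac{tD_f^\star(\mu)}{25}-o(t).
$$
Tracking and (11) give $\overline R\le100$.

**Doubling Version.** Let $t_i=2^iK$, and let $x_i$ be the answer used on the rounds $(t_i,t_{i+1}]$. Put $\varphi_i=\Gamma_{t_i}/t_i$ and $\varphi=\liminf_i\varphi_i$. The choice of $x_i$ gives $D_{x_i}(\mu,N_{t_i})=\Gamma_{t_i}-o(t_i)$. In particular, $D_{x_i}^\star(\mu)\ge\varphi_i-o(1)$.

Apply Lemma C.3 from the last restart. The nonnegative terms $D_{x_i}^\star(\mu)-D_{x_i}(\mu,w_s)$ sum to $o(t)$ from that restart up to any $t\in[t_i,t_{i+1}]$. By superadditivity and tracking,
$$
\Gamma_t\ge t_i\varphi_i+(t-t_i)D_{x_i}^\star(\mu)-o(t).
$$
This implies $\liminf_t\Gamma_t/t\ge\varphi$ and $2\varphi_{i+1}\ge\varphi_i+D_{x_i}^\star(\mu)-o(1)$.

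Along a subsequence with $\varphi_{i+1}\to\varphi$, both $\varphi_i$ and $D_{x_i}^\star(\mu)$ must tend to $\varphi$. A limit point $(z,w)$ of $(x_i,N_{t_i}/t_i)$ along it satisfies
$$
D_z(\mu,w)=\max_xD_x(\mu,w)=D_z^\star(\mu)=\varphi>0 .
$$
So $z$ is self-confirming, and (11) gives $\overline R\le T_z/T_\varepsilon$. Theorem 2.3 concludes the proof. ∎
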